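# WORST-CASE ROUTER TOLERANCE OF DECENTRALIZED DDPM VIA GAUSSIAN CHANNEL EXPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decentralized diffusion sampler draws one expert from a learned router at every step. A recent total-variation guarantee multiplies the router's $L^2$ error $W$ by a factor exponential in the separation of the experts. We determine, up to subpolynomial factors, how far this coefficient can be reduced. Consider posterior-variance DDPM on an equal log-SNR grid with relative increment $1/n$ and at least $n$ steps. Let $s\in[1,n]$ bound the squared expert diameter in units of one step's noise. For every dimension $d$, we give an explicit $\mathcal A(d,n,s)$ such that routing contributes at most $n^{o(1)}\mathcal AW$ for all data with a finite second moment. Conversely, for each fixed $\kappa>0$, two equally likely atoms admit networks with vanishing expert error, $W\le n^\kappa/\mathcal A$, and total-variation error tending to one. The coefficient combines a drift term with a strong-converse exponent of the Gaussian channel. For $d\gg\log n$, the known exponential is necessary up to $s=\frac12\log n$, and the threshold follows the Ingster–Donoho–Jin detection boundary. For fixed $d$, the exponential is replaced by a power of $s$.

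## 1 INTRODUCTION

Diffusion models generate samples through a sequence of learned Gaussian transitions (Ho et al., 2020). Their convergence theory requires only mean-square accuracy under the true noisy marginals (Benton et al., 2024; Li & Yan, 2025). Decentralized models train experts on separate parts of the data and choose among them with a router (McAllister et al., 2025). Tang et al. (2026) analyze their ODE samplers in Wasserstein distance, and Villagra et al. (2026) find empirically that expert disagreement harms sample quality.

Our starting point is the total variation (TV) theory of Anonymous (2026) for DDPM with per-step expert selection. In the notation of Section 2, its routing term has order $\sqrt{ns}\,e^{s/2}W$. A second estimate there removes the exponential but has order $\sqrt{nsW}$. Both compare transitions at a fixed input, and neither comes with a lower bound on the output error. This leaves a question: *how accurate must the router really be?*

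The answer depends on an interaction between expert and router errors. An accurate expert may hold the sampler inside a set of probability about $1/n$, because the sampler rarely enters that set. A wrongly selected expert can steer into this trap from a basin $M$ times larger, succeeding with some probability $g$. A router with error $W$ can misroute on that basin with probability about $W\sqrt{n/M}$. Over $n$ steps, the expected number of captures is therefore about $W\sqrt{nM}\,g$. The trade-off between $M$ and $g$ mirrors the one between the number of messages and the probability of correct decoding on a Gaussian channel. We prove that this mechanism and a simple drift bias together give the worst case.

**Our contributions.** Both results concern equal log-SNR grids, bounded expert diameter with $1\le s\le n$, and $n\to\infty$.

- **A marginal routing bound in every dimension.** Theorem 3.1 bounds the routing term by $n^{o(1)}\mathcal AW$ under a finite second moment. It keeps the discretization term of Anonymous (2026) and needs no probability floor.
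- **A matching obstruction.** Theorem 3.2 attains $\mathcal A$, up to $n^\kappa$ for any fixed $\kappa>0$, on grids with at least $n$ steps. It uses two atoms, zero discretization error and vanishing expert error. Proposition 3.4 gives an example with *exact* experts, in any fixed dimension $d\ge5$, where random selection fails and averaging with the same router converges.

**Table 1: Router tolerance.** An entry $\gamma$ means that the routing term vanishes when $W\le n^{-\gamma-\kappa}$ for some fixed $\kappa>0$. The last column cannot be lowered.

| Dimension | Separation | Anonymous (2026) | This paper |
|---|---|---|---|
| $d\gg\log n$ | $s=2\lambda\log n$, $0<\lambda\le\frac14$ | $\frac12+\lambda$ | $\frac12+\lambda$ |
| $d\gg\log n$ | $s=2\lambda\log n$, $\frac14<\lambda<1$ | $\min\{\frac12+\lambda,1\}$ | $2\sqrt\lambda-\lambda$ |
| $d\gg\log n$ | $s=2\lambda\log n$, $\lambda\ge1$ | $1$ | $1$ |
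| $d\ll\log n$ | $s=2\lambda\log n$ | $\min\{\frac12+\lambda,1\}$ | $\frac12$ |
| fixed $d$ | $s=n^a$, $0<a\le1$ | $1+a$ | $\min\{1,\frac12+\frac a4\max(d,2)\}$ |

Several ingredients have precedents. The Rényi bound on correct decoding is due to Arimoto (1973); see also Polyanskiy & Verdú (2010). The curve in the first three rows is the sparse-mixture detection boundary of Ingster (1997) and Donoho & Jin (2004). Our comparison lemma is a discrete relative of the adjoint and variance-depletion argument of Giapitzakis et al. (2026), who study score error in continuous time. Hiding drift errors on improbable sets is a known way to derail Langevin dynamics (Lee et al., 2022; Cao et al., 2026).

## 2 PRELIMINARIES

### 2.1 Diffusion models and reverse kernels

**Assumption 2.1 (Data and grid).** The datum $Y\in\mathbb R^d$ has a finite second moment. Its label $J$ takes finitely many values, each with positive probability. The signal-to-noise ratios satisfy $\eta_{i-1}=(1+1/n)\eta_i>0$ for $1\le i\le N$, where $n\ge1$.

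Put $\Delta_i=\eta_{i-1}-\eta_i=\eta_i/n$ and $H=\log(\eta_0/\eta_N)$, so that $n\approx N/H$. We divide the variance-preserving state by its signal coefficient, which does not change TV. The true marginal $p_i$ is then the law of $X_i=Y+\eta_i^{-1/2}Z$, with $Z\sim\mathcal N(0,I_d)$ independent of $(Y,J)$. Given $X_i=x$ and $Y=y$, the next state has law

$$G_i(x,y)=\mathcal N\Big(x+\frac{y-x}{n+1},\,v_iI_d\Big),\qquad v_i=\frac1{(n+1)^2\Delta_i}.\tag{1}$$

In units of $\sqrt{v_i}$, its mean is displaced from $x$ by $\sqrt{\Delta_i}(y-x)$.

### 2.2 Decentralized diffusion models

Let $a^l(x)=\mathbb P(J=l\mid X_i=x)$ and $\bar y^l(x)=\mathbb E[Y\mid X_i=x,J=l]$, with the step index suppressed. Their learned versions are a Borel probability vector $a_\phi$ and Borel experts $y^l_\theta$. The oracle and learned kernels are

$$Q_i(x)=\sum_la^l\,G_i(x,\bar y^l),\qquad P_i(x)=\sum_la_\phi^l\,G_i(x,y^l_\theta).$$

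From an initial law $\nu$, the sampler outputs $q_0=\nu P_N\cdots P_1$.

**Error budgets.** The initialization, discretization, expert and router errors are

$$\mathcal I=\mathrm{TV}(p_N,\nu),\qquad \mathcal D=\sum_i\mathrm{TV}(p_{i-1},p_iQ_i),$$

$$\varepsilon^2=\sum_i\Delta_i\,\mathbb E_{p_i}\sum_la^l\|y^l_\theta-\bar y^l\|^2,\qquad W^2=\max_i\mathbb E_{p_i}\|a_\phi-a\|_1^2 .$$

Anonymous (2026, Corollary D.4) proves $\mathcal D\le d(9H+5)/(4n)$ under Assumption 2.1. If each class is a single atom, $Q_i$ is the exact reverse kernel and $\mathcal D=0$.

**Assumption 2.2 (Expert diameter).** At every step and input, $\|y_\theta^l-y_\theta^j\|\le D$ for all $l,j$. The separation $s=\Delta_1D^2$ lies in $[1,n]$.

Throughout, $n$ is sufficiently large and $c,C$ are positive absolute constants. Every $o(1)$ refers to $n\to\infty$. In the two theorems and their proofs it is uniform in all parameters except the fixed slack $\kappa$.

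## 3 THE ROUTING THRESHOLD

For $1<\alpha\le2$, $\beta\ge1$ and $\|v\|^2=s$, the order-$\alpha$ Rényi divergence of $\mathcal N(v,I_d)$ from $\mathcal N(0,\beta I_d)$ is

$$R_\alpha(\beta)=\frac{\alpha s}{2u}+\frac d{2(\alpha-1)}\log\frac{\beta^\alpha}u,\qquad u=1+\alpha(\beta-1).\tag{2}$$

Define

$$\Phi=\inf_{1<\alpha\le2,\ \beta\ge1}\Big(\frac{e^{R_\alpha(\beta)}}n\Big)^{1-1/\alpha},\qquad \mathcal A(d,n,s)=\max\{\sqrt{ns},\ n\Phi\}.\tag{3}$$

The quantity $\Phi$ is Arimoto's bound for $n$ messages on a $d$-dimensional Gaussian channel with energy $s$, with the order restricted to $\alpha\le2$.

**Theorem 3.1 (Routing upper bound).** *Under Assumptions 2.1 and 2.2,*

$$\mathrm{TV}(p_0,q_0)\le\mathcal I+\mathcal D+8\varepsilon+n^{o(1)}\mathcal A(d,n,s)\,W.$$

**Theorem 3.2 (Matching lower bound).** *Fix $0<\kappa<1/2$. Take any $d\ge1$, any grid as in Assumption 2.1 with $N\ge n$, and any $D$ with $1\le s\le n$. Let $Y$ be uniform on $\{0,De_1\}$, with one class per atom. There are experts satisfying Assumption 2.2 and a router such that*

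$$\mathcal D=0,\qquad\varepsilon=o(1),\qquad W\le\frac{n^\kappa}{\mathcal A(d,n,s)},\qquad\mathrm{TV}(p_0,q_0)\ge1-\mathcal I-o(1).$$

Thus the coefficient of $W$ in Theorem 3.1 cannot be lowered by any fixed power of $n$, whatever constant multiplies $\varepsilon$.

**Corollary 3.3 (Explicit regimes).** *Let $1\le s\le n$.*

1. *If $d/\log n\to\infty$ and $s=2\lambda\log n$ with $\lambda>0$ fixed, then $\mathcal A=n^{\gamma(\lambda)+o(1)}$, where*
$$\gamma(\lambda)=\begin{cases}\frac12+\lambda,&\lambda\le\frac14,\\ 1-(1-\sqrt\lambda)_+^2,&\lambda>\frac14.\end{cases}$$
2. *If $d=o(\log n)$, then $\mathcal A=n^{o(1)}\min\big\{n,\ \sqrt n\max\big(\sqrt s,(1+s/d)^{d/4}\big)\big\}$.*
3. *If the one-step Shannon capacity $\frac d2\log(1+s/d)$ is at least $\log n$, then $\mathcal A=n$.*

**Moving endpoints.** Fix $d,D$ and take $\eta_0=N^a$, $\eta_N=N^{-b}$ with $1<a<2$ and $b>0$. Anonymous (2026, Appendix F.4) gives the sufficient condition $W=o(N^{-a})$. Here $n=N^{1+o(1)}$ and $s=N^{a-1+o(1)}$, so the threshold exponent is

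$$\min\Big\{1,\ \frac12+\frac{(a-1)\max(d,2)}4\Big\}.$$

**Selection and averaging.** The averaged sampler uses the kernel $G_i(x,\sum_la^l_\phi y^l_\theta)$. Under our assumptions, Proposition G.1 of Anonymous (2026) implies

$$\mathrm{TV}(p_0,q_0^{\rm avg})\le\mathcal I+\frac{d(9H+5)}{4n}+\frac\varepsilon2+\frac{\sqrt{(n+1)s}}4\,W.\tag{4}$$

Suppose $\mathcal I\to0$ and $d(H+1)=o(n)$. Whenever $\mathcal A\ge n^{2\kappa}\sqrt{ns}$, the networks of Theorem 3.2 fail under selection but converge under averaging. In fixed dimension, such a polynomial gap between the two coefficients exists only for $d\ge3$. A gap can also occur with no expert error.

**Proposition 3.4 (Exact experts).** *Fix $d\ge5$ and $0<\kappa<1/10$. Let $s=n^{4/d}$ and $N\ge n$. There is a finitely supported law of diameter at most $D$, with one class per atom, and a router with $W\le n^{-1+\kappa}$, such that the exact experts give $\mathrm{TV}(p_0,q_0)\ge1-\mathcal I-o(1)$. The last two terms of (4) tend to zero for these networks.*

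**The training loss.** Suppose instead that the excess cross-entropy $\mathbb E_{p_i}\mathrm{KL}(a\|a_\phi)$ is at most $\mathcal X$ at every step. The routing term in Theorem 3.1 can then be replaced by $C\sqrt{\mathcal Xn\log n}$ (Appendix B.3). For two classes, the excess squared loss is at most $W^2/2$. Hence excess cross-entropy $n^{-1-\kappa}$ always suffices, while excess squared loss $n^{-2+2\kappa}$ can fail in regime 3.

## 4 ERROR DECOMPOSITION AND MARGINAL ANALYSIS

### 4.1 A variance budget for the learned chain

Fix a Borel set $A$ and define $F_0=\mathbf 1_A$ and $F_i=P_iF_{i-1}$. These functions take values in $[0,1]$. Put

$$S_i=\mathbb E_{p_i}|P_iF_{i-1}-Q_iF_{i-1}|,\qquad V_i=\mathbb E_{p_i}\operatorname{Var}_{Q_i(X)}F_{i-1},$$

and let $S=\sum_iS_i$ and $V=\sum_iV_i$.

**Lemma 4.1.** *We have $|q_0(A)-p_0(A)|\le\mathcal I+\mathcal D+S$ and $V\le1+\mathcal D+2S$.*

*Proof.* Write $\delta_i=\mathrm{TV}(p_{i-1},p_iQ_i)$. Then $|p_iF_i-p_{i-1}F_{i-1}|\le S_i+\delta_i$ and $q_0(A)=\nu F_N$, which gives the first claim. For the second, sum

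$$V_i=p_iQ_i(F_{i-1}^2)-p_i\big((Q_iF_{i-1})^2\big)\le p_{i-1}(F_{i-1}^2)-p_i(F_i^2)+\delta_i+2S_i.\qquad\square$$

### 4.2 The effect of one wrong expert

All inputs at step $i$ are tested against the same function $F_{i-1}$. We can therefore charge the effect of a wrong expert to the variance at *nearby* inputs, which a conditional divergence bound cannot do.

Let $\gamma_t=\mathcal N(0,tI_d)$. For Borel $F:\mathbb R^d\to[0,1]$, set

$$F^t=\gamma_t*F,\qquad\Psi(x)=\operatorname{Var}F(x+Z),\qquad\omega(x)=\sup_{\|z\|^2\le s}|F^1(x+z)-F^1(x)|.$$

**Lemma 4.2 (Gaussian maximal estimates).** *For $s\ge1$, $1<\alpha\le2$ and $\beta\ge1$, pointwise,*

$$\omega\le2\big(2\beta\,e^{R_\alpha(\beta)}\,\gamma_{\beta-1}*\Psi\big)^{1-1/\alpha},\tag{5}$$

$$\omega^2\le C^d\log^2(2s)\,\max(s,s^{d/2})\,\gamma_{4s}*\Psi.\tag{6}$$

Appendix B proves these estimates and sums them against the budget of Lemma 4.1.

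## 5 LOWER BOUNDS THROUGH TRAP GEOMETRY

**A controlled walk.** We alter the networks only in the last $m\le n/20$ steps. Write

$$z_i=\eta_ix_i/\sqrt{\Delta_1},\qquad\sigma_i^2=\Delta_i/\Delta_1\in[1-m/n,1]\quad(1\le i\le m).$$

A prediction $y$ gives the update $z_{i-1}=z_i+\sigma_i^2\sqrt{\Delta_1}\,y+\sigma_iZ_i$. For an atom at the origin, the true law of $z_i$ is $\mu_i=\mathcal N(0,n\sigma_i^2I_d)$, with $\mu_0=\mathcal N(0,(n+1)I_d)$. Consider

$$z_m\sim\mu_m,\qquad z_{i-1}=z_i+h(z_i)+\chi_if_i(z_i)+\sigma_iZ_i,\qquad\chi_i\sim\mathrm{Bernoulli}(w(z_i)).\tag{7}$$

Here $h$ is the error of the correct expert, $f_i$ is the push from the wrong expert, and $w$ is the misrouting probability.

**Lemma 5.1 (Realization by two experts).** *Let $h,f_i,w$ be Borel, with $\|f_i\|\le\sigma_i^2\sqrt s$, $\|h\|\le\bar h$, $\bar h\ge1$ and $1\le m\le n/(20\bar h)$. Suppose a set $T$ satisfies $\mathbb P(z_0\in T)\to1$ and $\mu_0(T)\to0$. Then the two-atom law admits experts of diameter at most $D$ and a router with $\mathrm{TV}(p_0,q_0)\ge1-\mathcal I-o(1)$ and*

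$$\varepsilon^2\le2\sum_{i=1}^m\mu_i(\|h\|^2)+o(1),\qquad W\le2\max_{1\le i\le m}\mu_i(w^2)^{1/2}+4e^{-n/18}.$$

**Periodic traps.** Let $d\le2\log^2n$ and $r_0=\log^2n$. For a $\Lambda\mathbb Z^d$-periodic set, $|\cdot|$ denotes its volume fraction. Take a periodic basin $B$ with $b=|B|$, and a periodic trap $T$ containing the radius-$r_0$ ball around each lattice point.

A *trapping walk* with parameters $w_0,g\in(0,1]$ makes the following displacement before adding $\sigma_iZ_i$.

- In $T$, it moves to within distance one of a lattice point.
- In $B\setminus T$, with probability $w_0$, it makes a push after which it lands in $T$ with probability at least $g$.
- Otherwise it does not move.

Define a mixing time and a bound on the time spent in the basin before mixing:

$$t_0=\lceil4d^2\Lambda^2\rceil,\qquad\Sigma=\sum_{t=1}^{t_0}\min\{1,\ b(1+\Lambda/\sqrt t)^d\}.$$

**Lemma 5.2 (Capture).** *Suppose $t_0\le n$, $w_0bt_0\le1$, $w_0\Sigma\le1$ and $mw_0bg\to\infty$. From any start, a trapping walk ends in $T$ with probability $1-o(1)$. Moreover, $\mu_i(A)\le2|A|$ for every periodic set $A$ and $0\le i\le m$.*

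Concentric balls attain the exponent in (3).

**Lemma 5.3 (Extremal balls).** *Let $d\ge2$, $s\ge1$ and $\frac d2\log(1+s/d)\le\log n$. There are radii $0<r<r'$ with $\sqrt s<r'\le\sqrt s+d$ such that*

$$M=(r'/r)^d\le n,\qquad g_0=\mathbb P\big(\|(r'-\sqrt s)e_1+Z\|\le r\big)\ge\frac{c}{r'\sqrt d}\sqrt{\frac nM}\,\Phi.$$

Appendix C proves the three lemmas and assembles them.

## 6 CONCLUSION

On equal log-SNR grids with $N\ge n$ and $1\le s\le n$, the worst-case router tolerance of per-step expert selection is $1/\mathcal A$ up to subpolynomial factors. The exponential in the earlier guarantee reflects a real failure in high dimension. The counterexamples use adversarial Borel networks, as that guarantee allows, and do not rank trained samplers. We have not determined the full threshold when the experts must be exact.

# APPENDIX

## A PROPERTIES OF THE COEFFICIENT

Write $\mathcal C=\frac d2\log(1+s/d)$. Let $\Phi_\infty$ be the infimum in (3) restricted to $\beta=1$, where $R_\alpha(1)=\alpha s/2$.

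**The optimal variance.** Differentiating (2) gives

$$\partial_\beta R_\alpha=\frac{\alpha d}{2u^2}\Big[\frac{(\beta-1)u}\beta-\frac{\alpha s}d\Big].$$

The function $(\beta-1)u/\beta$ increases strictly from zero to infinity. The minimizer is therefore the unique root $\beta_\alpha$ of

$$(\beta-1)u/\beta=\alpha s/d.\tag{8}$$

This root is continuous in $\alpha\in[1,2]$, with $\beta_1=1+s/d$. Since $1\le u/\beta\le\alpha$,

$$s/d\le\beta_\alpha-1\le2s/d.\tag{9}$$

**Comparison with capacity.** Rényi divergence decreases to KL divergence as $\alpha\downarrow1$. The KL divergence here has minimum $\mathcal C$, attained at $\beta_1$. Also $R_2(\beta_1)\le\mathcal C+d/2$, because $s/u\le d/2$ and $\beta_1\le u$. Consequently

$$\Phi=1\iff\mathcal C\ge\log n,\qquad\min\{1,e^{\mathcal C}/n\}\le\Phi^2\le\min\{1,e^{\mathcal C+d/2}/n\}.\tag{10}$$

**Large dimension.** The second term of (2) is nonnegative by Bernoulli's inequality. By (9), $u\le1+4s/d$ at the minimizer, so $R_\alpha(\beta_\alpha)\ge\alpha s/2-4s^2/d$. Hence

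$$e^{-2s^2/d}\Phi_\infty\le\Phi\le\Phi_\infty,\qquad\text{and}\qquad\Phi\ge e^{-8}\Phi_\infty\ \text{ if }d\ge\log^2n.\tag{11}$$

The last inequality is immediate for $s\le2\log n$. For larger $s$, use that $\Phi$ is nondecreasing in $s$ and that $\Phi_\infty=1$ at $s=2\log n$.

*Proof of Corollary 3.3.* For $s=2\lambda\log n$,

$$\log_n(n\Phi_\infty)=\min_{1\le\alpha\le2}\{(\alpha-1)\lambda+1/\alpha\}=\gamma(\lambda).$$

Part 1 now follows from (11). Parts 2 and 3 follow from (10) and $s\le n$. $\square$

## B THE UPPER BOUND

### B.1 Change of measure and maximal estimates

Let $0\le F\le1$, let $\mu,\psi$ be probability densities, and put $d_H^2=\int(\sqrt\mu-\sqrt\psi)^2$. Then

$$|\mu F-\psi F|\le2d_H\sqrt{\operatorname{Var}_\psi F}+d_H^2,\qquad\operatorname{Var}_\mu F\le2\operatorname{Var}_\psi F+2d_H^2.\tag{12}$$

For the first bound, integrate $F-\psi F$ against $\mu-\psi=2\sqrt\psi(\sqrt\mu-\sqrt\psi)+(\sqrt\mu-\sqrt\psi)^2$. For the second, use $\mu\le2\psi+2(\sqrt\mu-\sqrt\psi)^2$. Recall that $d_H^2$ is jointly convex and at most KL. In particular, $d_H^2(G_i(x,y),G_i(x,y'))\le\Delta_i\|y-y'\|^2$.

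Suppose the order-$\alpha$ Rényi divergence of $\mu$ from $\psi$ is at most $R$, and let $q=\alpha/(\alpha-1)\ge2$. Hölder's inequality gives

$$|\mu F-\psi F|\le\|\mu/\psi\|_{L^\alpha(\psi)}\|F-\psi F\|_{L^q(\psi)}\le(e^R\operatorname{Var}_\psi F)^{1/q}.\tag{13}$$

For Gaussians with common covariance $tI_d$ and means differing by $z$, Cauchy–Schwarz and the Gaussian $\chi^2$ formula give

$$|\mu F-\psi F|^2\le(e^{\|z\|^2/t}-1)\operatorname{Var}_\psi F.\tag{14}$$

*Proof of Lemma 4.2.* We first show that

$$\operatorname{Var}F(x+\sqrt tZ)\le2t\,(\gamma_{t-1}*\Psi)(x)\qquad(t\ge1).\tag{15}$$

Represent $\sqrt tZ$ by Brownian motion and divide $[0,t]$ into $\lceil t\rceil$ equal intervals. The Efron–Stein inequality (Efron & Stein, 1981) bounds the variance by the sum, over intervals, of the expected variance conditional on the increments outside that interval. Enlarging an interval to length one inside $[0,t]$ can only increase its term. After enlargement, the term equals $(\gamma_{t-1}*\Psi)(x)$. This proves (15).

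For (5), apply (13) with $\psi=\mathcal N(x,\beta I_d)$, once with $\mu=\mathcal N(x+z,I_d)$ and once with $\mu=\mathcal N(x,I_d)$. Both divergences are at most $R_\alpha(\beta)$. Then use (15).

For (6), maximizing a ratio of Gaussian densities shows that, for $0<t\le2s$ and $\|z\|^2\le s$,

$$(\gamma_t*\Psi)(x+z)\le e^{1/4}(4s/t)^{d/2}(\gamma_{4s}*\Psi)(x).\tag{16}$$

Let $t_*\in(s,2s]$ be a power of two. Take $t\in\{1,2,4,\dots,t_*/2\}$ and $y\in\{x,x+z\}$. Since $\gamma_t\le2^{d/2}\gamma_{2t}$, Jensen's inequality, (15) and (16) give

$$|F^t(y)-F^{2t}(y)|^2\le2^{d/2}\operatorname{Var}F(y+\sqrt{2t}Z)\le C^d\,t(s/t)^{d/2}(\gamma_{4s}*\Psi)(x).$$

Since $t_*-1\ge s/2$, (14)–(16) also give

$$|F^{t_*}(x+z)-F^{t_*}(x)|^2\le C^ds\,(\gamma_{4s}*\Psi)(x).$$

These $O(\log(2s))$ differences telescope to $F^1(x+z)-F^1(x)$. Finally, $t(s/t)^{d/2}\le\max(s,s^{d/2})$ for $1\le t\le s$. $\square$

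### B.2 Proof of Theorem 3.1

We may assume $\mathcal D,\varepsilon\le1$. Lemma 4.1 then gives $V\le2(1+S)$.

**Separating the two learning errors.** Set

$$\widetilde Q_i(x)=\sum_la^lG_i(x,y_\theta^l),\qquad\xi_i(x)=\Delta_i\sum_la^l\|y_\theta^l-\bar y^l\|^2,\qquad U_i(x)=\operatorname{Var}_{\widetilde Q_i(x)}F_{i-1}.$$

Expectations and norms at step $i$ refer to $p_i$. Convexity gives $d_H^2(Q_i(x),\widetilde Q_i(x))\le\xi_i(x)$, and $\sum_i\mathbb E\xi_i=\varepsilon^2$. By (12) and Cauchy–Schwarz,

$$\sum_i\mathbb E|\widetilde Q_iF_{i-1}-Q_iF_{i-1}|\le2\varepsilon\sqrt V+\varepsilon^2\le4\varepsilon(1+S),\qquad\sum_i\mathbb EU_i\le6(1+S).$$

Define the oscillation across experts,

$$O_i(x)=\max_{l,j}|G_i(x,y_\theta^l)F_{i-1}-G_i(x,y_\theta^j)F_{i-1}|\le1.$$

The coordinates of $a_\phi-a$ sum to zero, so $|P_iF_{i-1}-\widetilde Q_iF_{i-1}|\le\|a_\phi-a\|_1O_i$. Therefore

$$S\le4\varepsilon(1+S)+W\sum_i\|O_i\|_2.$$

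It suffices to prove

$$\sum_i\|O_i\|_2\le n^{o(1)}\mathcal A\,(1+S).\tag{17}$$

Indeed, (17) gives $S\le\vartheta(1+S)$ with $\vartheta=4\varepsilon+n^{o(1)}\mathcal AW$. If $\vartheta\le1/2$, then $S\le2\vartheta$ and Lemma 4.1 finishes the proof. If $\vartheta>1/2$, the bound $\mathrm{TV}\le2\vartheta$ is trivial.

**Steps with small separation.** Put $s_i=\Delta_iD^2=s(1+1/n)^{1-i}$. By the law of total variance, at each input some component $\psi=G_i(x,y_\theta^l)$ has $\operatorname{Var}_\psi F_{i-1}\le U_i(x)$. Comparing every component with this one in (14) and (13) yields

$$O_i\le2\sqrt{(e^{s_i}-1)U_i},\qquad O_i\le2(e^{\alpha s/2}U_i)^{1/q}.\tag{18}$$

Since $\sum_{s_i\le1}s_i\le n+1$, the steps with $s_i\le1$ contribute at most $C\sqrt n(1+S)$ to (17).

The remaining set $\mathcal J=\{i:s_i>1\}$ has at most $3n\log n$ elements. For nonnegative functions $Y_i$, Jensen's and Hölder's inequalities give

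$$\sum_{i\in\mathcal J}\big\|(e^RY_i)^{1/q}\big\|_2\le3n\log n\,\Big(\frac{e^R}n\Big)^{1/q}\max\Big\{1,\sum_{i\in\mathcal J}\mathbb EY_i\Big\}.\tag{19}$$

**High dimension.** If $d\ge\log^2n$, insert the second bound of (18) into (19) and minimize over $\alpha$. The result is $Cn\log n\,\Phi_\infty(1+S)$. By (11), this proves (17).

**Reduction to the maximal estimates.** Now let $d<\log^2n$. If $\Phi=1$ or $s>n/\log^4n$, then $|\mathcal J|\le3\mathcal A\log^3n$ and $O_i\le1$ suffices. Assume neither holds.

At step $i$, measure lengths in units of $\sqrt{v_i}$ and define $\Psi_i,\omega_i$ from $F_{i-1}$ as in Section 4.2. Put $\zeta_i=\Delta_i\sum_la^l\|\bar y^l-x\|^2$, computed in the original units. Conditional Jensen gives $\mathbb E\zeta_i\le d\Delta_i/\eta_i=d/n$. Since $d_H^2(Q_i(x),G_i(x,x))\le\zeta_i$, (12) gives

$$\mathbb E\Psi_i\le2V_i+2d/n.$$

For $0\le t\le4s$, convolving $p_i$ with $\gamma_t$ multiplies its noise variance by $1+\tau$, where $\tau=tv_i\eta_i\le4/\log^4n$. The likelihood ratio of the new noise to the old, evaluated at $\sqrt{1+\tau}Z$, is at most $e^{\tau\|Z\|^2/2}$. It exceeds $e$ with probability at most $2^{d/2}e^{-\log^4n/8}\le1/n$. Thus $\mathbb E(\gamma_t*\Psi_i)\le e\,\mathbb E\Psi_i+1/n$, and

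$$\sum_{i\in\mathcal J}\mathbb E(\gamma_t*\Psi_i)\le C\log^3n\,(1+S).\tag{20}$$

Expert $j$ displaces the mean by $z_j=\sqrt{\Delta_i}(y_\theta^j-x)$. Some $l$ satisfies $\|z_l\|^2\le2(\xi_i+\zeta_i)$, because the $a$-weighted average does. Also $\|z_j-z_l\|^2\le s$ for every $j$. Translating each component by $-z_l$ changes it by at most $\|z_l\|/2$ in TV. Hence

$$O_i\le\sqrt{2(\xi_i+\zeta_i)}+2\omega_i.$$

By Cauchy–Schwarz, the first term contributes at most $\{2|\mathcal J|(1+|\mathcal J|d/n)\}^{1/2}\le n^{1/2+o(1)}$ to (17). It remains to bound $\sum_{i\in\mathcal J}\|\omega_i\|_2$.

**Intermediate dimension.** Suppose $d>\sqrt{\log n}$. Since $\Phi<1$, (10) gives $1+s/d<n^{2/d}\le e^{2\sqrt{\log n}}$. By (9), $\beta_\alpha\le n^{o(1)}$ and $\beta_\alpha-1\le4s$. Apply (5), (19) and (20) with $\beta=\beta_\alpha$, and minimize over $\alpha$. The sum is at most $n^{1+o(1)}\Phi(1+S)$.

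**Low dimension.** Suppose $d\le\sqrt{\log n}$. By (6), (20), Cauchy–Schwarz and $\omega_i\le1$, the sum is at most

$$n^{o(1)}\min\Big\{n,\sqrt{n\max(s,s^{d/2})}\Big\}(1+S).$$

By (10), $n\Phi\ge\min\{n,\sqrt n(s/d)^{d/4}\}$, and $d^{d/4}\le n^{o(1)}$. This proves (17) in the last case. $\square$

### B.3 Cross-entropy control

On steps with $s_i\le1$, use the preceding argument and Pinsker's inequality $W^2\le2\mathcal X$. For $i\in\mathcal J$, data processing gives $\mathbb E\,d_H^2(\widetilde Q_i,P_i)\le\mathcal X$. By (12), these steps contribute at most $2\sqrt{6|\mathcal J|\mathcal X(1+S)}+|\mathcal J|\mathcal X$ to $S$. We may assume $|\mathcal J|\mathcal X\le1$. Then $S\le(4\varepsilon+C\sqrt{\mathcal Xn\log n})(1+S)$, and we conclude as after (17).

## C THE LOWER BOUND

### C.1 Proof of Lemma 5.1

Use exact networks at steps $i>m$. For $i\le m$, on the half-space $\{x\cdot e_1<D/2\}$, set

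$$y_\theta^1=\frac{h}{\sigma_i^2\sqrt{\Delta_1}},\qquad y_\theta^2=y_\theta^1+\frac{f_i}{\sqrt{\Delta_1}},\qquad a_\phi=(1-w,w),$$

with $h,f_i,w$ evaluated at $z=\eta_ix/\sqrt{\Delta_1}$. Extend these networks to the other half-space by the reflection that exchanges the atoms, swapping the labels. Use exact networks on the separating hyperplane. The diameter is at most $D$.

For $i\le m$, a true noisy sample lies on the wrong side with probability at most $e^{-\eta_iD^2/8}\le e^{-n/9}$. The squared error of its own expert, multiplied by $\Delta_i$, is at most $2\|h\|^2$ on the correct side and at most $(2\sqrt s+2\bar h)^2\le16n^2$ on the wrong side. This gives the bound on $\varepsilon$.

Let $\hat a$ be the one-hot vector indicating the side. Then

$$\mathbb E\|\hat a-a\|_1^2\le4e^{-n/9},\qquad\mathbb E\|a_\phi-\hat a\|_1^2\le4\mu_i(w^2)+4e^{-n/9},$$

which gives the bound on $W$.

Started from $p_N$, the sampler reaches step $m$ with law $p_m$. In $z$-coordinates this is the equal mixture of $\mu_m$ and its reflection. The first component follows (7) while $z_i\cdot e_1<n\sigma_i^2\sqrt s/2$, and this threshold is at least $0.45n\sqrt s$. The controls contribute at most $m(\bar h+\sqrt s)\le n\sqrt s/10$. By Kolmogorov's maximal inequality, the Gaussian part stays below $n/4$ with probability $1-o(1)$. The second component is symmetric.

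Take the part of $T$ on the first side together with its reflection. This set has output probability $1-o(1)$ and $p_0$-probability $o(1)$. Starting from $\nu$ changes the output law by at most $\mathcal I$. $\square$

### C.2 Proof of Lemma 5.2

For a one-dimensional Gaussian density $\varphi$ with variance at least $0.95t$, a Riemann-sum estimate gives

$$\Big|\Lambda\sum_{k\in\mathbb Z}\varphi(x+k\Lambda)-1\Big|\le\Lambda\int|\varphi'|\le\Lambda/\sqrt t.$$

Modulo $\Lambda\mathbb Z^d$, a sum of $t$ consecutive noises therefore has density at most $(1+\Lambda/\sqrt t)^d$ relative to the uniform law. For $t\ge t_0$, this density lies in $[1/2,2]$. The claim about $\mu_i$ follows from $t_0\le n$.

Let $\ell=\lceil1/(w_0b)\rceil\ge t_0$, and divide time into blocks of $2\ell$ steps. Give each step an independent coin with success probability $w_0$. Condition on the state at the start of a block, and run a free walk from it with the same noises and no displacements.

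Let $K$ count the times $t\in[\ell,2\ell)$ at which the free walk is in $B$ and the coin succeeds. The density bounds and the Markov property give

$$\mathbb EK\ge\ell w_0b/2\ge\tfrac12,\qquad\mathbb EK^2\le\mathbb EK\,\{1+2w_0(\Sigma+2\ell b)\}\le11\,\mathbb EK.$$

Hence $\mathbb P(K\ge1)\ge(\mathbb EK)^2/\mathbb EK^2\ge1/22$.

The two walks agree until the first time the free walk is in $T$, or is in $B$ with a successful coin. At that stopping time, the trapping walk is already in $T$ or enters it next with probability at least $g$. Each block thus visits $T$ with conditional probability at least $g/22$.

There are at least $mw_0b/4-1$ blocks, so $T$ is visited with probability $1-o(1)$. Afterwards, each step leaves $T$ with probability at most

$$\mathbb P(\|Z\|>r_0-1)\le2^{d/2}e^{-(r_0-1)^2/4}\le n^{-2}.$$

A union bound over the remaining steps completes the proof. $\square$

### C.3 Proof of Lemma 5.3

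We use the exponential tilt familiar from error-exponent theory. For $\alpha\in[1,2]$, take $\beta=\beta_\alpha$ and $\|v\|^2=s$. Let $\mu=\mathcal N(v,I_d)$ and $\psi=\mathcal N(0,\beta I_d)$. The density proportional to $\mu^\alpha\psi^{1-\alpha}$ is

$$\widetilde\mu=\mathcal N\big(\alpha\beta v/u,\ (\beta/u)I_d\big).$$

Set

$$z_*=\frac{\beta v}{\beta-1},\qquad r'=\|z_*\|,\qquad r=\frac{r'}{\sqrt u},\qquad M=u^{d/2}.$$

By (9), $\sqrt s<r'\le\sqrt s+d$. The mean of $\widetilde\mu$ equals $z_*-z_*/u$. Substituting (8) gives

$$\mathbb E_{\widetilde\mu}\|z\|^2=\beta d,\qquad\mathbb E_{\widetilde\mu}\|z-z_*\|^2=\frac{\beta d}{u-1}=r^2.$$

The first identity implies $\mathrm{KL}(\widetilde\mu\|\psi)=\log M$. Put $K=\mathrm{KL}(\widetilde\mu\|\mu)$. Integrating $\log\widetilde\mu=\alpha\log\mu+(1-\alpha)\log\psi-(\alpha-1)R_\alpha(\beta)$ against $\widetilde\mu$ gives

$$e^{-K}=\big(e^{R_\alpha(\beta)}/M\big)^{1-1/\alpha}.$$

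For $\alpha=1$ we have $K=0$, and the right side is read as one.

At $\alpha=1$, $M=e^{\mathcal C}\le n$. Choose $\alpha=2$ if the corresponding $M$ is at most $n$. Otherwise, by continuity, choose $\alpha$ with $M=n$. In both cases

$$\sqrt{M/n}\,e^{-K}=\big(e^{R_\alpha(\beta)}/n\big)^{1-1/\alpha}\ge\Phi.\tag{21}$$

Completing the square and using the second moment identity gives

$$\log\frac{\widetilde\mu}{\mu}(z)=K+\frac{(\alpha-1)(\beta-1)}{2\beta}\big(r^2-\|z-z_*\|^2\big).$$

This is at most $K+1/2$ on the shell $\{r^2-1\le\|z-z_*\|^2\le r^2\}$. Under $\widetilde\mu$, with $k=\beta/u\in[1/2,1]$,

$$\|z-z_*\|^2-r^2\overset{\rm law}=2(r'/u)\sqrt k\,Z_1+k(\|Z\|^2-d).$$

The right side lies in $[-1,0]$ when $|Z_1|\le1/(20r')$ and $\sum_{j\ge2}Z_j^2\in[d-\frac34,d-\frac14]$. By Stirling's formula for the $\chi^2_{d-1}$ density, this event has probability at least $c/(r'\sqrt d)$. Therefore

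$$g_0=\mu(\|z-z_*\|\le r)\ge\frac{c\,e^{-K}}{r'\sqrt d}.$$

Combining this with (21) proves the lemma. $\square$

### C.4 Proof of Theorem 3.2

We may assume $d\le\lceil\log^2n\rceil$. For larger $d$, use the construction in the first $\lceil\log^2n\rceil$ coordinates and predict zero in the others. By (11), this changes $\mathcal A$ by at most a constant factor, which the slack below absorbs.

**Drift bias.** Suppose $\mathcal A\le n^{\kappa/2}\sqrt{ns}$. In (7), take

$$m=\lfloor n/20\rfloor,\qquad h=0,\qquad f_i=-\sigma_i^2\sqrt s\,e_1,\qquad w=n^{\kappa/4}/\sqrt{ns}.$$

Since $s\le n$, we have $mw\to\infty$. With probability $1-o(1)$ there are at least $mw/2$ pushes, and their total length is at least $cn^{1/2+\kappa/4}$. Lemma 5.1 applies with $\bar h=1$ and $T=\{z\cdot e_1<-n^{1/2+\kappa/8}\}$. It gives $W\le3w\le3n^{3\kappa/4}/\mathcal A$.

**Reduction to a geometric claim.** In the remaining case,

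$$\mathcal A=n\Phi,\qquad\Phi^2>n^\kappa s/n.\tag{22}$$

Given a trap $T$, let $h$ move each point of $T$ to a nearest lattice point, and let $h=0$ elsewhere. Below we construct $\Lambda,B,T$, a window $m\le n/(20\bar h)$, and admissible pushes with success probability at least $g$, such that

$$\begin{gathered}\bar h\le n^{o(1)},\qquad m\ge n^{1-o(1)},\qquad|T|\le n^{-1-\kappa/4+o(1)},\\ bg^2\ge n^{-\kappa/4-o(1)}\Phi^2,\qquad bt_0+\Sigma\le n^{o(1)}s.\end{gathered}\tag{23}$$

Assume (23), and take $w=w_0\mathbf 1_{B\setminus T}$ with $w_0=n^{\kappa/2}/(nbg)$. By (22) and (23),

$$b\ge bg\ge bg^2\ge n^{3\kappa/4-o(1)}s/n.$$

Hence $w_0s\le n^{-\kappa/4+o(1)}$ and $t_0\le n$. Also $mw_0bg\ge n^{\kappa/2-o(1)}$. All hypotheses of Lemma 5.2 hold, and $\mu_0(T)\le2|T|\to0$. Lemma 5.1 now gives the TV lower bound, together with

$$\varepsilon^2\le4m\bar h^2|T|+o(1)=o(1),\qquad W\le2w_0\sqrt{2b}+4e^{-n/18}\le\frac{n^{5\kappa/8+o(1)}}{\mathcal A}.$$

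**Geometry for $d\le\sqrt{\log n}$.** Here $(\log n)^{O(d)}\le n^{o(1)}$. By (10), $\Phi^2\le\min\{1,n^{-1+o(1)}s^{d/2}\}$. With (22), this forces $d\ge3$ and $s\ge n^{\kappa/d}\ge e^{\kappa\sqrt{\log n}}$. In particular, $r_0<\sqrt s/2$. Set

$$b_0=\min\{1,s^{d/2}n^{-1-\kappa/4}\},\qquad\Lambda=\sqrt s\,b_0^{-1/d}.$$

Let $B$ and $T$ consist of the balls of radii $\sqrt s/2$ and $r_0$ around the lattice points. Push each point of $B$ to the center of its ball. Take $g=1/2$, $\bar h=r_0$ and $m=\lfloor n/(20r_0)\rfloor$. Comparing balls with cubes gives

$$d^{-d/2}b_0\le b\le b_0,\qquad|T|\le(2r_0)^db_0s^{-d/2}.$$

These imply the first four conditions of (23).

For the last condition, $b\Lambda^2\le s$ and $b\Lambda^d\le s^{d/2}$. Thus $bt_0\le5d^2s$, and the $t$-th term of $\Sigma$ is at most

$$2^d\big(b+\min\{1,(s/t)^{d/2}\}\big)\le2^d(b+s/t).$$

Since $\log t_0=O(\log n)$, summing gives $\Sigma\le n^{o(1)}s$.

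**Geometry for $d>\sqrt{\log n}$.** Put $s'=\min\{s,\ d(n^{2/d}-1)\}$. Then $1\le s'\le n^{o(1)}$. By (10), replacing $s$ by $s'$ leaves $\Phi$ unchanged. Take $r,r',M,g_0$ from Lemma 5.3 applied to $s'$, so that $r'\le n^{o(1)}$. Set

$$\Lambda=2(r'+r_0)n^{2/d},\qquad\bar h=\Lambda\sqrt d,\qquad m=\lfloor n/(20d\Lambda^2)\rfloor.$$

Both $\Lambda$ and $t_0$ are at most $n^{o(1)}$. As $\Sigma\le t_0$, the first, second and last conditions of (23) hold.

On the torus of side $\Lambda$, a ball of radius $r'$ or $r_0$ has volume fraction at most $n^{-2}$. Let $b_r$ be the fraction for radius $r$. Choose $k=\lceil n^{-1-\kappa/4}/b_r\rceil$ independent uniform centers. Let $B$ be the union of their radius-$r'$ balls. Let $T$ be the union of their radius-$r$ balls and the radius-$r_0$ ball at the origin. Then $|T|\le3n^{-1-\kappa/4}$, and since $M\le n$,

$$\mathbb E|B|=1-(1-Mb_r)^k\ge\tfrac12Mn^{-1-\kappa/4}.$$

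Fix centers for which $b$ is at least this large.

From a point of $B$, push toward a nearest center by $\sigma_i^2\sqrt{s'}$, stopping at the center if it is closer. The Gaussian probability of a ball decreases as the mean moves away from its center. The push therefore lands in $T$ with probability at least

$$\mathbb P\big(\|(r'-\sigma_i^2\sqrt{s'})e_1+\sigma_iZ\|\le r\big).$$

On the radius-$r$ ball, this Gaussian density is at least $\exp\{-5(1-\sigma_i^2)r'^2\}$ times the density defining $g_0$. Since $1-\sigma_i^2\le m/n\le1/(20r'^2)$, we may take $g=g_0/2$. Lemma 5.3 gives $bg^2\ge n^{-\kappa/4-o(1)}\Phi^2$. This establishes (23) and completes the proof. $\square$

### C.5 Proof of Proposition 3.4

Give the origin mass $1-n^{-2}$. Spread the remaining mass over a finite $\Delta_1^{-1/2}$-net of nonzero points in the ball of radius $D/2$ about the origin. Each exact expert outputs its own atom. During the last $m=\lfloor n/20\rfloor$ steps, selecting a suitable atom realizes any displacement of $z$ of length at most $\sqrt s/4$, up to error one.

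Take $\Lambda=\sqrt s$. Let $B$ and $T$ consist of the balls of radii $\sqrt s/4$ and $r_0$ around the lattice points. Then $b$ is a positive constant depending on $d$, and $|T|\le(2r_0)^dn^{-2}$.

Use the exact router before the last $m$ steps. Afterwards, select an atom that moves $z$ to within distance one of its nearest lattice point. Do so with probability one on $T$, and with probability $w_0=n^{-1+\kappa/2}$ on $B\setminus T$. Otherwise select the origin.

This is a trapping walk with $g=1/2$. Since $\Sigma\le t_0=O_d(n^{4/5})$, Lemma 5.2 applies. The output lies in $T$ with probability $1-o(1)$, whereas $T$ has $p_0$-probability at most $2|T|+n^{-2}$.

Comparing both routers with the one that always selects the origin gives

$$W\le2\sqrt{2|T|+w_0^2+n^{-2}}+2/n\le n^{-1+\kappa}.$$

Finally, $\varepsilon=0$ and $\sqrt{ns}\,W\le n^{-1/2+2/d+\kappa}\to0$. $\square$
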